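# Sparse Linear Regression in the Non-Interactive Local Privacy Model: A Tight Rate That Becomes Quadratic in the Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to constant factors, the minimax squared error of $s$-sparse linear regression under non-interactive $\epsilon$-Local Differential Privacy (LDP). We work in the model of Wang and Xu, with covariates uniform on $\{\pm1\}^p$ and noise bounded by $C$. For $\epsilon\le1$ and constant $C$, the best known lower bound has order $1/N$, where $N=n\epsilon^2/(sp\log(ep/s))$. We show that this bound is not tight. For $N\ge1$ the risk has order $\min\{s,\log(e+N)\}/N$, so it is eventually quadratic in $s$. Our upper and lower bounds match for all $n,p,s$, all $\epsilon>0$ and all $C\ge1$. For $C\le1$, $\epsilon\le1$ and sufficiently large $p$ and $n$, the risk has order $\log^2(1+2^sC)\,p\log p/(n\epsilon^2)$, which can exceed the known bound by a factor exponential in $s$. A second round of communication removes the additional factor in both cases.**

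***Index Terms*—Sparse linear regression, local differential privacy, minimax risk, interactivity.**

## I. Introduction

Sparse linear models are often fitted to data that their owners are unwilling to reveal. In the local model of differential privacy [3], [4], each of $n$ users randomizes a record $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ before sending it to a server. The protocols that are easiest to deploy are non-interactive: all users report once, simultaneously.

Wang and Xu [1] studied this problem for covariates uniform on $\{\pm1\}^p$, bounded noise, and a regression vector in the unit $\ell_2$ ball. Their main theorem gives a lower bound of $\Omega(\min\{1,\frac{p\log p}{n\epsilon^2}\})$ on the non-interactive risk for $1$-sparse vectors. Zhu et al. [2] extended it to $\Omega(\frac{sp\log(p/s)}{n\epsilon^2})$ for $s$-sparse vectors.

The latter is also the rate of sparse mean estimation [6]. Since the regression vector is the mean of $yx$, one might expect it to be the final answer. However, a private estimate of this mean normally clips $y$, and the resulting bias grows less harmful only as the clipping level, and with it the privacy noise, increases. We show that no non-interactive protocol avoids this cost. Our contributions are the following.

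- **A stronger lower bound.** For $\epsilon\le1$ and constant noise level, we multiply the bound of [2] by $\min\{s,\log(e+N)\}$, where $N=\frac{n\epsilon^2}{sp\log(ep/s)}$. Once $N\ge e^s$, the risk is $\Omega(\frac{s^2p\log(ep/s)}{n\epsilon^2})$. The bound holds in the distribution class of [1], and it extends to every $\epsilon>0$ (Theorem 1).
- **A matching algorithm.** We attain the lower bound up to an absolute constant for all $n,p,s,\epsilon$ and all noise levels $C\ge1$ (Theorem 2).
- **Small noise.** For $C\le1$, $\epsilon\le1$ and large $p$ and $n$, we again find the exact order of the risk (Theorem 3). When $C\le2^{-s}$, it grows like $4^s$ rather than $s$.
- **The role of interaction.** The new factors disappear with two rounds (Theorem 4), although the covariate distribution is known from the start.

## II. Related Work

The closest results are [1] and [2]. The lower bound of [2] is the strongest that we know of, and it is still the one listed in the recent comparison [7]. Its hard instances satisfy $\|\theta\|_1\le1$, so their responses are bounded and the effect studied here does not arise. We keep the $\ell_2$ normalization of [1]. The upper bounds in [2] assume $\|\theta\|_1\le 1$ in the non-interactive model and lose logarithmic factors even with public covariates. That paper also asks about the cost of an unknown covariance matrix, a separate question that we do not treat. For other settings, see [15] on the central model, [16] on general designs without sparsity, and [17] on users with several records.

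Duchi, Jordan and Wainwright [5] developed the private minimax framework, and we use their hypercube randomizer. The dependence on large $\epsilon$ in mean estimation and related problems was studied in [8], [9]. Acharya et al. [6] showed that interaction saves a factor $\log(ep/s)$ in sparse mean estimation. Our Lemma 4, which gives the familiar term of the rate, adapts arguments from these papers to regression.

Smith et al. [10] raised the question of whether private convex learning needs interaction. Dagan and Feldman [11] proved that it does, using distributions with nearly matching Fourier coefficients hidden by sign changes. Our main construction uses this hiding principle. Its new ingredient is a bounded noise distribution that makes a shift of the conditional mean hard to see (Lemma 5).

Our small-noise algorithm interprets periodic reports with the help of a coarse estimate from the same round. This idea is known in scalar mean estimation; see [12] and the recent one-bit protocols [13], [14]. Recentering in a second round is also standard [12].

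## III. Preliminaries

### A. Notation

Logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. We write $[t]_B$ for $t$ clipped to $[-B,B]$, and $e_j$ for the standard basis vectors. The map $\mathrm{Trunc}(v,s)$ keeps $s$ entries of $v$ of largest magnitude and sets the others to zero.

For a function $f$ on a Boolean cube, let $\hat f(T)=\mathbb E[f\chi_T]$, where $\chi_T(w)=\prod_{l\in T}w_l$ and $w$ is uniform. Parseval's identity and Bessel's inequality also hold when $f$ takes values in a Hilbert space.

### B. Local Privacy and Private Minimax Risk

*Definition 1:* A channel $Q$ is $\epsilon$-LDP if $Q(S\mid d)\le e^\epsilon Q(S\mid d')$ for all records $d,d'$ and all events $S$. In a *non-interactive* protocol, user $i$ sends one report through an $\epsilon$-LDP channel $Q_i$. The channels may depend on a public random seed, but not on other reports. In a *two-round* protocol, the users form two groups, and the channels of the second group may depend on the reports of the first.

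We write $QP$ for the law of the report when the record has law $P$.

*Definition 2:* The non-interactive private minimax risk of a class $\mathcal P$ is
$$\mathcal M_n^{\rm Nint}(\mathcal P,\epsilon)=\inf\sup_{P\in\mathcal P}\mathbb E\|\hat\theta-\theta(P)\|_2^2,$$
where the $n$ records are i.i.d. from $P$ and the infimum is over non-interactive protocols and estimators $\hat\theta$.

## IV. Problem Set-Up

As in [1, Eq. (1)], $\mathcal P_{s,p,C}$ consists of the laws of $(x,y)$ such that
$$x\sim\mathrm{Uniform}\{\pm1\}^p,\qquad y=\langle\theta,x\rangle+\sigma,\qquad \mathbb E[\sigma\mid x]=0,\qquad|\sigma|\le C,$$
with $\|\theta\|_2\le1$ and $\|\theta\|_0\le s$. The law of $\sigma$ may depend on $x$, as it does in the hard instances of [1], [2]. The parameters $1\le s\le p$ and $C$ are known.

We abbreviate $\mathcal M=\mathcal M_n^{\rm Nint}(\mathcal P_{s,p,C},\epsilon)$ and put
$$L=\log\frac{ep}s,\qquad a=\min\{\epsilon^2,\epsilon,p\},\qquad b=(e^\epsilon-1)(1-e^{-\epsilon}),$$
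$$N=\frac{na}{spL},\qquad K=\min\{s,\log(e+N)\}.$$
Then $a\le b\le e^\epsilon$, and $a\asymp b\asymp\epsilon^2$ for $\epsilon\le1$. The rate in our main result is
$$\Gamma=\min\Big\{1,\ \frac{spL}{n}\Big(\frac{C^2}{a}+\frac Kb\Big)\Big\}.\tag{1}$$

## V. The Minimax Risk for $C\ge1$

### A. Lower Bound

We begin with the idea. A small coefficient $\eta$ on coordinate $j$ shifts the mean of $y$ by $\eta x_j$. On an interval of length $W$, such a shift can be produced by moving only $\eta/W$ of the probability mass, from one end to the other. Bounded noise forbids so long a move at any single $x$.

We therefore spend $k$ coefficients on a random *mask*, which spreads $\mathbb E[y\mid x]$ over an interval of length $W=\sqrt k$. We choose the noise so that short moves at different values of $x$ add up to one long move. A channel selected without knowledge of the mask sees essentially only this sum, and loses a factor $W^2$ in information.

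**Theorem 1.** For all $n\ge1$, $1\le s\le p$, $\epsilon>0$ and $C\ge1$, we have $\mathcal M\gtrsim\Gamma$. In particular, for $\epsilon\le1$ and $C=2$,
$$\mathcal M\gtrsim\min\Big\{1,\ \frac{sp\log(ep/s)}{n\epsilon^2}\cdot\min\Big\{s,\ \log\Big(e+\frac{n\epsilon^2}{sp\log(ep/s)}\Big)\Big\}\Big\}.$$

*Remark 1:* The case $s=1$ recovers [1, Theorem 1]. For general $s$, the gain over [2] is the factor $K$. It is at most logarithmic in $n$, and it equals $s$ once $N\ge e^s$. For $s=p$ and $n\to\infty$, the bound is $p^3/(n\epsilon^2)$ rather than $p^2/(n\epsilon^2)$.

*Remark 2:* The two terms of (1) depend differently on $\epsilon$. For $1\le\epsilon\le p$, the first decreases like $1/\epsilon$ and the second like $e^{-\epsilon}$.

### B. Matching Upper Bound

We use two randomizers, both constructed in Appendix A. The first applies the mechanism of [5] to blocks of coordinates.

**Lemma 1.** For all $\epsilon,B>0$, there are $\epsilon$-LDP randomizers with the following properties.

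1. For $x\in\{\pm1\}^p\cup\{0\}$, the output $\mathcal R_\epsilon(x)$ has mean $x$, and $\|\mathcal R_\epsilon(x)\|_\infty\lesssim\sqrt{p/a}$.
2. For $x\in\{\pm1\}^p$ and $|t|\le B$, the output $\mathcal S_B(x,t)$ has mean $tx$, and $\|\mathcal S_B(x,t)\|_\infty\lesssim B\sqrt p/\min\{\epsilon,1\}$. Moreover, $\Pr(\mathcal S_B(x,0)\ne0)\le e^{1-\epsilon}$.

For large $\epsilon$, the algorithm treats the bulk and the tail of $y$ separately.

> **Algorithm 1**
>
> 1. If $N<2$, return $0$. Otherwise set $B=C+2\sqrt K$. Set $B_1=0$ if $\epsilon\le1$, and $B_1=\min\{B,2C\epsilon\}$ if $\epsilon>1$.
> 2. Half of the users send $\big([y]_{B_1}+\mathrm{Lap}(4B_1/\epsilon)\big)\,\mathcal R_{\epsilon/2}(x)$, which is $0$ when $B_1=0$.
> 3. The other users send $\mathcal S_B(x,[y]_B-[y]_{B_1})$ if $B_1<B$, and $0$ otherwise.
> 4. Let $\bar\theta$ be the sum of the two group averages. Return the projection $\hat\theta$ of $\mathrm{Trunc}(\bar\theta,s)$ onto the unit $\ell_2$ ball.

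**Theorem 2.** Algorithm 1 is a non-interactive $\epsilon$-LDP protocol. Under the hypotheses of Theorem 1, it satisfies $(\mathbb E\|\hat\theta-\theta\|_2^4)^{1/2}\lesssim\Gamma$ on $\mathcal P_{s,p,C}$. Hence $\mathcal M\asymp\Gamma$.

## VI. The Minimax Risk for Small Noise

For $C<1$, multiplying the responses by $C$ maps $\mathcal P_{s,p,1}$ into $\mathcal P_{s,p,C}$, which is itself a subset of $\mathcal P_{s,p,1}$. Thus (1) remains the rate for every fixed $C$, with constants depending on $C$. The next theorem identifies this dependence for large $p$ and $n$.

**Theorem 3.** Let $0<\epsilon\le1$, $0<C\le1$, $p\ge2^{24s}$ and $n\epsilon^2\ge p^2/C^4$. Then
$$\mathcal M\asymp\frac{p\log p}{n\epsilon^2}\,\log^2(1+2^sC).$$

*Remark 3:* Rescaling the bound of [2] gives $C^2sp\log p/(n\epsilon^2)$. For $C\le2^{-s}$, the true risk is larger by a factor of order $4^s/s$. This gap can be polynomial in $p$ at a polynomial sample size: take $p=2^{24s}$, $C=2^{-s}$ and $n\epsilon^2=p^3$.

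The upper bound uses the fact that the possible responses occupy a set of small Lebesgue measure. Put
$$\lambda=\log(1+2^sC),\qquad\kappa=\min\{\lambda,\sqrt\lambda\},\qquad k_0=\min\{s,\lfloor\log_2(1/C)\rfloor\}.$$
Define periods $W_i=8C2^i$ for $0\le i<k_0$, and $W_{k_0}=36\kappa$.

> **Algorithm 2**
>
> 1. A group of $\lfloor n/2\rfloor$ users send $\mathcal S_{2\sqrt s}(x,[y]_{2\sqrt s})$.
> 2. For each $0\le i\le k_0$, a separate group of $n_i=\lfloor n2^{i-k_0}/4\rfloor$ users report at the same time. Each draws an independent $U\sim\mathrm{Uniform}[0,W_i)$ and sends $U$ and $Z=\mathcal S_{W_i}(x,(y+U)\bmod W_i)$.
> 3. The server averages the reports of Step 1 and zeroes all entries of magnitude at most $C/(2s)$, obtaining $\tilde\theta$. It sets $k=\|\tilde\theta\|_0$, $i=\min\{k,k_0\}$ and
> $$Y=\{\langle\tilde\theta,x\rangle:x\in\{\pm1\}^p\}+[-2C,2C].$$
> 4. Call $U$ *good* if $(Y+U)\cap W_i\mathbb Z=\emptyset$, and let $\pi_*$ be the probability of this event. If $k>s$ or $\pi_*<1/2$, return $0$.
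> 5. Let $\bar\theta$ be $\tilde\theta$ plus the average, over group $i$, of
> $$\frac{\mathbf 1\{U\text{ good}\}}{\pi_*}\Big(Z-\mathbb E_x\big[x\,\big((\langle\tilde\theta,x\rangle+U)\bmod W_i\big)\big]\Big).\tag{2}$$
> 6. Keep the entries of $\bar\theta$ on the support of $\tilde\theta$ and the $s-k$ other entries of largest magnitude. Return the projection of this vector onto the unit ball.

## VII. Comparison With Two Rounds

The factors found above are due to the absence of interaction.

**Theorem 4.** Let $\epsilon\le1$. Suppose that $C\ge1$ or that the hypotheses of Theorem 3 hold. Then a two-round $\epsilon$-LDP protocol has risk $\lesssim C^2spL/(n\epsilon^2)$ on $\mathcal P_{s,p,C}$.

## VIII. Conclusion

We have determined the order of the non-interactive private minimax risk in the model of [1], for every sample size, dimension, sparsity and privacy level. It exceeds the rate of sparse mean estimation because large coefficients can conceal small ones from a randomizer fixed in advance. When $C\to0$, our characterization is limited to the range of Theorem 3, and we leave the remaining range open.

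## Appendix

### A. Technical Lemmas

We use the following standard facts [18]. For uniform $x\in\{\pm1\}^p$,
$$\Pr(|\langle v,x\rangle|>t)\le2e^{-t^2/(2\|v\|_2^2)},\qquad\mathbb E\langle v,x\rangle^4\le3\|v\|_2^4.$$
Let $\zeta$ be the centered average of $n$ i.i.d. variables bounded by $R$, with variance at most $V$. For $q\ge2$, the inequalities of Hoeffding and Bernstein give
$$\|\zeta\|_{L^q}\lesssim R\sqrt{q/n},\qquad\|\zeta\|_{L^q}\lesssim\sqrt{Vq/n}+Rq/n.\tag{3}$$
The second bound also holds, with $V=R^2$, for variables of sub-exponential norm at most $R$.

*Proof of Lemma 1:* Split the coordinates into $m=\min\{\lceil\epsilon\rceil,p\}$ blocks of size at most $2p/m$, and let $\gamma=\tanh(\epsilon/(2m))$. Independently on each block, of size $d$ say, draw $z\in\{\pm1\}^d$ with probability $2^{-d}(1+\gamma\,\mathrm{sign}\langle z,x_{\rm block}\rangle)$, where $\mathrm{sign}(0)=0$. Each block is $(\epsilon/m)$-LDP.

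The mean of $z$ is $\gamma\mu_dx_{\rm block}$, where $d\mu_d$ is the mean absolute value of a sum of $d$ uniform signs. Hölder's inequality and the fourth moment bound give $\mu_d\ge1/\sqrt{3d}$. Releasing $z/(\gamma\mu_d)$ proves part 1.

For part 2, put $\epsilon_0=\min\{\epsilon,1\}$ and $\pi_\epsilon=e^{\epsilon-\epsilon_0}/(1+e^{\epsilon-\epsilon_0})\ge1/2$. Let $\xi=\mathrm{sign}(t)$ with probability $|t|/B$, and $\xi=0$ otherwise. Draw a bit $I$ that equals $1$ with probability $\pi_\epsilon$ if $\xi\ne0$, and with probability $1-\pi_\epsilon$ if $\xi=0$. Release $(B/\pi_\epsilon)\,I\,\mathcal R_{\epsilon_0}(\xi x)$. The two random factors use privacy budgets $\epsilon-\epsilon_0$ and $\epsilon_0$. The stated properties follow from part 1 and $1-\pi_\epsilon\le e^{1-\epsilon}$. ∎

**Lemma 2.** Let $\theta$ be $s$-sparse and $\bar\theta=\theta+\mu+\zeta$, with $\mu$ deterministic. If $\|\zeta_j\|_{L^{4L}}\le A$ for all $j$, then
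$$\big(\mathbb E\|\mathrm{Trunc}(\bar\theta,s)-\theta\|_2^4\big)^{1/2}\lesssim\|\mu\|_2^2+sA^2.$$

*Proof:* Let $T$ be the union of the supports of $\theta$ and $\mathrm{Trunc}(\bar\theta,s)$. The latter vector is a best $s$-sparse approximation of $\bar\theta_T$, so its error is at most $2\|(\mu+\zeta)_T\|_2$. With $q=4L$, we have $\|\zeta_T\|_2\le(2s)^{1/2-1/q}\|\zeta\|_q$ and $(\mathbb E\|\zeta\|_q^4)^{1/4}\le p^{1/q}A$. Finally, $(p/s)^{1/q}\le e$. ∎

### B. Reduction to One Hidden Coordinate

Fix $I\subseteq[p]$ of size $m$, an integer $1\le r\le(m+1)/2$, and $\eta>0$. Draw distinct indices $j_1,\dots,j_r$ uniformly from $I$, and independent uniform signs $v_1,\dots,v_r$. Put
$$\beta=\eta\sum_{l=1}^rv_le_{j_l}.$$
Let $\iota$ be an independent random variable with finitely many values. Write $\omega=(\iota,(j_l,v_l)_{l<r})$ and $F=I\setminus\{j_1,\dots,j_{r-1}\}$. Given $\omega$, the index $j_r$ is uniform on $F$, and $|F|\ge m/2$.

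The following lemma is a form of Fano's inequality.

**Lemma 3.** Let $P_{\iota,\beta}\in\mathcal P_{s,p,C}$ have a regression vector that agrees with $\beta$ on $I$. Suppose there are laws $P^0_\omega$ such that every $\epsilon$-LDP channel $Q$ satisfies
$$\mathbb E\,\chi^2(QP_{\iota,\beta}\,\|\,QP^0_\omega)\le\frac{\log(em/r)}{8n}.\tag{4}$$
Then $\mathcal M\ge r\eta^2/40$.

*Proof:* We bound the Bayes risk, so we may fix the public seed and the estimator's randomness. Let $\tilde\beta$ be a possible value of $\beta$ closest to $\hat\theta_I$. Then $\|\tilde\beta-\beta\|_2\le2\|\hat\theta-\theta\|_2$. Put $\pi_1=\Pr(\tilde\beta_{j_r}=\eta v_r)$. The pairs $(j_l,v_l)$ are exchangeable, so the Bayes risk is at least $r\eta^2(1-\pi_1)/4$.

Let $\pi_0$ be the probability of the same event when the records are drawn from $P^0_\omega$. Given $\omega$, the reports are then independent of $(j_r,v_r)$. Hence $\pi_0\le r/(2|F|)\le\min\{1/2,r/m\}$, which implies $\log(1/\pi_0)\ge0.4\log(em/r)$.

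The reports are conditionally independent, and KL divergence is at most $\chi^2$ divergence. By (4) and data processing, the binary divergence satisfies $\mathrm{kl}(\pi_1\|\pi_0)\le\frac18\log(em/r)$. If $\pi_1\ge0.9$, its binary entropy is below $0.33$, and
$$\mathrm{kl}(\pi_1\|\pi_0)\ge0.9\log\frac1{\pi_0}-0.33\ge0.4\log\frac1{\pi_0}\ge0.16\log\frac{em}r.$$
This is a contradiction, so $\pi_1<0.9$. ∎

**Lemma 4.** For all $C,\epsilon>0$, we have $\mathcal M\gtrsim\min\{1,C^2/N\}$.

*Proof:* Take $I=[p]$, $r=\lceil s/2\rceil$ and $\theta=\beta$, with $\iota$ constant. Let the noise be independent of $x$ with density $f^2$, where
$$f(t)=C^{-1/2}\cos\Big(\frac{\pi t}{2C}\Big)\mathbf 1\{|t|\le C\}.$$
Define $P^0_\omega$ by replacing $v_rx_{j_r}$ in the response with an independent uniform sign. Under this law, $x_F$ is uniform and independent of $A=(x_{j_1},\dots,x_{j_{r-1}},y)$.

Write $f_\pm=f(y-\eta\sum_{l<r}v_lx_{j_l}\mp\eta)$. The likelihood ratio of the true law to $P^0_\omega$ is $1+v_rx_{j_r}\Lambda(A)$, where $\Lambda=(f_+^2-f_-^2)/(f_+^2+f_-^2)$. With $\mathbb E_0$ denoting expectation under $P^0_\omega$,
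$$\mathbb E_0\Lambda^2\le\int(f_+-f_-)^2\,dy\le4\eta^2\int(f')^2=\frac{\pi^2\eta^2}{C^2}.$$

Let $Z$ be the report and $\mu=\mathbb E_0[x_F\mid Z,A]$. By privacy, the conditional density of $x_F$ with respect to the uniform law lies in $[e^{-\epsilon},e^\epsilon]$. Bessel's inequality gives $\|\mu\|_2^2\le(e^\epsilon-1)^2$. Jensen's inequality gives
$$e^{\|\mu\|_2^2}\le\mathbb E_0[e^{\langle\mu,x_F\rangle}\mid Z,A]\le e^{\epsilon+\|\mu\|_2^2/2},$$
so $\|\mu\|_2^2\le2\epsilon$. Also $\|\mu\|_2^2\le p$. Together these yield $\|\mu\|_2^2\le3a$.

When $j_r=j$, the divergence in (4) equals $\mathbb E_0(\mathbb E_0[x_j\Lambda\mid Z])^2\le\mathbb E_0[\Lambda^2\mu_j^2]$. Its average over $j\in F$ is at most $60a\eta^2/(C^2p)$. Apply Lemma 3 with $\eta^2=\min\{1/r,\ C^2pL/(480na)\}$. ∎

### C. The Masking Construction

Call a vector $g=(g_1,\dots,g_k)$ of positive integers *complete* if every integer from $0$ to $M=\sum_lg_l$ is a subset sum of its entries. Then $M+1\le2^k$. For $w\in\{\pm1\}^k$, define the level $\ell(w)=\sum_lg_l(1+w_l)/2$.

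The next lemma gives a perturbation that shifts the mean by one and stays near $\ell(w)$. To polynomials of low degree in $w$, it looks like a transfer of mass $1/M$ from $0$ to $M$.

**Lemma 5.** Let $g$ be complete, let $D\ge0$ be an integer, and put $H=D\|g\|_\infty+1$. There are functions $\nu_t:\{\pm1\}^k\to\mathbb R$, indexed by $t\in\mathbb Z$ and zero for $t\notin[0,M]$, such that:

1. $\nu_t(w)=0$ if $|t-\ell(w)|>H$, and $|\nu_t(w)|\le5\cdot4^k$ always.
2. $\sum_t\nu_t(w)=0$ and $\sum_tt\,\nu_t(w)=1$ for every $w$.
3. $\nu_t=\frac1M(\mathbf 1\{t=M\}-\mathbf 1\{t=0\})+\psi_t$, where $\hat\psi_t(T)=0$ for $|T|\le D$ and $|\hat\psi_t(T)|\le4\cdot3^{|T|}$ for all $T$.

*Proof:* Fix $1\le t\le M-1$ and choose $c\in\{\pm1\}^k$ with $\ell(c)=t$. For a function $f$ on the cube, let $\mathsf Tf$ be the degree-$D$ Taylor polynomial at $c$ of its multilinear extension. A mixed partial derivative at $c$ is a finite difference in the corresponding coordinates. So $\mathsf Tf$ depends only on the values of $f$ within Hamming distance $D$ of $c$. Moreover,
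$$\chi_T(w)-\mathsf T\chi_T(w)=\sum_{U\subseteq T,\ |U|>D}\ \prod_{l\in U}(w_l-c_l)\prod_{l\in T\setminus U}c_l.\tag{5}$$
This vanishes for $|T|\le D$, and its magnitude on the cube is at most $3^{|T|}$.

Let $G_t(w)=\mathbf 1\{\ell(w)>t\}-(1-t/M)$, so that $|G_t|\le1$. The linear functional $f\mapsto\mathbb E[G_t\,\mathsf Tf]$ has the form $\mathbb E[J_tf]$ for a function $J_t$ supported in that Hamming ball. In particular, $J_t(w)=0$ when $|\ell(w)-t|\ge H$.

Put $R_t=G_t-J_t$. Then $\hat R_t(T)=\mathbb E[G_t(\chi_T-\mathsf T\chi_T)]$. By (5), this is zero for $|T|\le D$ and has magnitude at most $3^{|T|}$. Summing over $T$ gives $\|R_t\|_\infty\le4^k$. Set $R_t=0$ for $t\le0$ and for $t\ge M$.

Now define
$$\Phi_t=\begin{cases}1,&t\le0,\\ \mathbf 1\{\ell>t\}-J_t\ =\ 1-t/M+R_t,&1\le t\le M-1,\\ 0,&t\ge M,\end{cases}$$
and let $\nu_t=\Phi_{t-1}-2\Phi_t+\Phi_{t+1}$.

The first expression for $\Phi_t$ shows that $\Phi_t(w)=1$ for $t\le\ell(w)-H$ and $\Phi_t(w)=0$ for $t\ge\ell(w)+H$. This gives the support statement in part 1. Summation by parts gives part 2. The second expression gives part 3, with $\psi_t=R_{t-1}-2R_t+R_{t+1}$, and also $|\nu_t|\le1+4\cdot4^k$. ∎

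**Lemma 6.** Let $g\in\mathbb N^k$ be complete with sum $M$. Let $h>0$, and let $D\ge0$ and $1\le r\le p/4$ be integers with $k+r\le s$ and $D\|g\|_\infty\le M$. Suppose that
$$h\|g\|_2\le1,\qquad h(D\|g\|_\infty+3)\le C,\qquad64M^4\Big(\frac{18k}p\Big)^{D+1}\le1,\qquad N\ge2^{12k+6}.\tag{6}$$
Then $\mathcal M\gtrsim(hM)^2\,\dfrac{rpL}{nb}$.

*Proof:* Write $x=(x',x'')$, where $x''$ consists of the last $m=\lfloor p/2\rfloor$ coordinates. Let $I$ index these coordinates. Put $H=D\|g\|_\infty+1$ and
$$\tau=2^{-3k-4},\qquad\rho^2=\frac{M^2m\log(em/r)}{256\,nb},\qquad\eta=h\rho.$$
We have $2H+1\le3\cdot2^k$, $r\log(em/r)\le sL$ and $b\ge a$. Together with the last condition in (6), these give
$$(2H+1)\cdot5\cdot4^k\le\frac1\tau,\qquad r\rho^2\le\frac{M^2}{256N}\le\frac{\tau^3}{4M}.\tag{7}$$

*Step 1: The hard distributions.* For $\xi\in\mathbb R$ and $w\in\{\pm1\}^k$, let $q_\xi(\cdot\mid w)$ be the law of a sum $t_1+t_2$ of two independent integers. The first has law
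$$\Pr(t_1=t)=\frac{\mathbf 1\{|t-\ell(w)|\le H\}}{2H+1}+[\xi]_\tau\,\nu_t(w),$$
which is a probability distribution by Lemma 5 and (7). The second is an unbiased rounding of $\xi-[\xi]_\tau$ to its neighboring integers.

The law $q_\xi$ has mean $\ell(w)+\xi$ and is supported within $H+2$ of that mean. As a function of $\xi$, it is $(1/\tau)$-Lipschitz in $\ell_1$ norm. On $[-\tau,\tau]$ it is affine with slope $\nu(w)=(\nu_t(w))_t$.

The mask $\iota$ consists of uniformly random distinct indices $i_1,\dots,i_k\notin I$ and independent uniform signs $u_1,\dots,u_k$. There is room for them, since (6) implies $18k<p$. Put
$$w_l=u_lx_{i_l},\qquad\alpha=\frac h2\sum_lg_lu_le_{i_l},$$
so that $\langle\alpha,x\rangle=h(\ell(w)-M/2)$. Define $P_{\iota,\beta}$ by
$$y=h(t-M/2),\qquad t\sim q_{\langle\beta,x\rangle/h}(\cdot\mid w).$$
Then $\mathbb E[y\mid x]=\langle\alpha+\beta,x\rangle$, and the noise is bounded by $h(H+2)\le C$. Both $\alpha$ and $\beta$ have norm at most $1/2$, by (6) and (7). Thus $P_{\iota,\beta}\in\mathcal P_{s,p,C}$.

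From now on, let $\xi=\rho\sum_{l<r}v_lx_{j_l}$. Define $P^0_\omega$ by drawing $t$ from $\frac12(q_{\xi+\rho}+q_{\xi-\rho})$. The conditional laws of $t$ under $P_{\iota,\beta}$ and $P^0_\omega$ differ by $v_rx_{j_r}d$, where $d=\frac12(q_{\xi+\rho}-q_{\xi-\rho})$. The properties of $q_\xi$ give
$$\|d-\rho\,\nu(w)\|_1\le\frac{2\rho}\tau\,\mathbf 1\{|\xi|+\rho>\tau\}.\tag{8}$$

*Step 2: The privacy constraint.* Fix an $\epsilon$-LDP channel $Q$. All the laws above are supported on a common finite set of pairs $(x,t)$. On this set, let $Q(z\mid x,t)$ denote densities with respect to a common measure, and let $\underline Q(z)$ be their minimum. Define $\phi(x,t)\in L^2(dz)$ by
$$\phi(x,t)(z)=\frac{Q(z\mid x,t)-\underline Q(z)}{\sqrt{\underline Q(z)}},$$
with $0/0=0$. The numerator is at most $(e^\epsilon-1)\underline Q(z)$, and also at most $(1-e^{-\epsilon})Q(z\mid x,t)$. Hence $\|\phi(x,t)\|^2\le b$. The function $\phi$ does not depend on the mask.

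The density of $QP^0_\omega$ is at least $\underline Q$. Therefore
$$\chi^2(QP_{\iota,\beta}\|QP^0_\omega)\le\big\|\mathbb E_x[x_{j_r}\Psi(x_F)]\big\|^2,\qquad\Psi(x_F)=\mathbb E_x\Big[\sum_td_t\,\phi(x,t)\,\Big|\,x_F\Big].$$
The function $\Psi$ is determined by $\omega$. Averaging over $j_r\in F$ and using Bessel's inequality, we obtain
$$\mathbb E\,\chi^2(QP_{\iota,\beta}\|QP^0_\omega)\le\frac2m\,\mathbb E_{\omega,x_F}\|\Psi(x_F)\|^2.\tag{9}$$

*Step 3: Averaging over the mask.* Fix $x''$ and $0\le t\le M$, and let $f(x')=\phi((x',x''),t)$. Then
$$\mathbb E_{x'}[\psi_t(w)f(x')]=\sum_{T\subseteq[k]}\hat\psi_t(T)\,\chi_T(u)\,\hat f(\{i_l:l\in T\}).$$
The random signs make the summands orthogonal. Each set $\{i_l:l\in T\}$ is uniform among the subsets of size $|T|$ of the first $p-m\ge p/2$ coordinates. Since $\binom kj/\binom{p-m}j\le(2k/p)^j$, Lemma 5 and Parseval's identity give
$$\mathbb E_\iota\big\|\mathbb E_{x'}[\psi_t(w)f(x')]\big\|^2\le\sum_{j=D+1}^k16\cdot9^j\,\frac{\binom kj}{\binom{p-m}j}\sum_{|S|=j}\|\hat f(S)\|^2\le16\Big(\frac{18k}p\Big)^{D+1}b\le\frac b{4M^4}.$$
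Apply Minkowski's inequality to the $M+1\le2M$ functions $\psi_t$ and the two endpoint terms in Lemma 5. For every $x''$, this gives
$$\Big(\mathbb E_\iota\Big\|\mathbb E_{x'}\sum_t\nu_t(w)\phi(x,t)\Big\|^2\Big)^{1/2}\le\frac{3\sqrt b}M.\tag{10}$$

*Step 4: Conclusion.* In the definition of $\Psi$, split $d$ into $\rho\nu(w)$ and $d-\rho\nu(w)$. By (10) and Jensen's inequality, the first part has root mean square norm at most $3\rho\sqrt b/M$.

For the second part, $\xi$ is independent of $x_F$ given $\omega$, and $\mathbb E(|\xi|+\rho)^2\le2r\rho^2$. By (8), Markov's inequality and (7), its norm is always at most
$$\sqrt b\cdot\frac{2\rho}\tau\cdot\frac{2r\rho^2}{\tau^2}\le\frac{\rho\sqrt b}M.$$

Thus the right side of (9) is at most $32b\rho^2/(mM^2)=\log(em/r)/(8n)$. Lemma 3 gives $\mathcal M\ge rh^2\rho^2/40$. The result follows because $m\log(em/r)\gtrsim pL$. ∎

### D. Proofs for Section V

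*Proof of Theorem 1:* Lemma 4 accounts for the first term of (1). Let $K_0$ be a sufficiently large absolute constant. If $K\le K_0$, the second term is at most $K_0$ times the first, because $a\le b$ and $C\ge1$.

If $K>K_0$, apply Lemma 6 with
$$k=\lfloor K/36\rfloor,\qquad g=(1,\dots,1),\qquad h=k^{-1/2},\qquad D=\lceil\log_2(64k^4)\rceil,\qquad r=\lfloor s/4\rfloor.$$
Here $M=k$, $h\|g\|_2=1$ and $k+r\le s$. Since $K\le p$, we have $18k/p\le1/2$, which gives the third condition in (6). For large $K_0$, we also have $D\le k$, $h(D+3)\le1\le C$ and $N\ge e^K-e\ge2^{12k+6}$. As $(hM)^2=k\asymp K$ and $r\asymp s$, we obtain $\mathcal M\gtrsim spLK/(nb)$. ∎

*Proof of Theorem 2:* Privacy follows from Lemma 1, the Laplace mechanism and composition. If $N<2$, then $\Gamma\ge1/2$ and the zero estimator suffices. Assume $N\ge2$. Since $a\le p$, we have $n\ge NL$.

By Lemma 1, $\mathbb E\bar\theta=\mathbb E[x[y]_B]=\theta+\mu$, where $\mu=\mathbb E[x([y]_B-y)]$. If $K=s$, then $|y|\le C+\sqrt s\le B$, so $\mu=0$. Otherwise, Bessel's inequality and the tail bound for $\langle\theta,x\rangle$ give
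$$\|\mu\|_2^2\le\mathbb E\big(|\langle\theta,x\rangle|-2\sqrt K\big)_+^2\le4e^{-2K}\le4/N.$$
It remains to bound each group's contribution to $sA^2$ in Lemma 2.

If $\epsilon\le1$, only the second group contributes. The first bound in (3) gives $sA^2\lesssim B^2/N\lesssim(C^2+K)/N$, as required.

Now let $\epsilon>1$. In the first group, both $[y]_{B_1}$ and the Laplace noise have sub-exponential norm $\lesssim C$. Each coordinate of a report therefore has sub-exponential norm $\lesssim C\sqrt{p/a}$. By (3) and $n\ge L$, this group contributes $\lesssim C^2/N$.

The second group is active only if $B_1=2C\epsilon<B$. In that case $C\epsilon<2\sqrt K$, so $B\le4\sqrt K$ and $a\le2\sqrt K$. Moreover,
$$\Pr(|y|>B_1)\le2e^{-\epsilon^2/2}\lesssim e^{-\epsilon}.$$
By Lemma 1, each coordinate of a report has magnitude $\lesssim\sqrt{Kp}$ and variance $\lesssim Kpe^{-\epsilon}\le Kp/b$. By (3), the contribution is at most a constant times
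$$\frac{spLK}{nb}+\frac{sKpL^2}{n^2}\le\frac{spLK}{nb}+\frac{2K^{3/2}}{N^2}\lesssim\frac{spLK}{nb}+\frac1N.$$

Lemma 2 now gives the second entry of the minimum in (1). The final projection does not increase the error, and it keeps the squared error at most $4$. ∎

### E. Proofs for Sections VI and VII

Under the hypotheses of Theorem 3, we have $L\asymp\log p$ and $sL\le\sqrt p$. Hence
$$N\ge\sqrt p/C^4\ge2^{12s}/C^4.\tag{11}$$

*Proof of Theorem 3, lower bound:* If $s=1$, then $\lambda\asymp C$ and Lemma 4 applies. For $s\ge2$, we use Lemma 6 with $D=0$ and $k\le s-1$. The last two conditions in (6) then follow from $M\le2^k$, $p\ge2^{24s}$ and (11). It remains to meet the first two with $r(hM)^2\gtrsim\lambda^2$. Put $z=s-\log_2(1/C)$, so that $\lambda=\log(1+2^z)$.

If $z\le8$, take $r=1$, $k=s-1$, $g_l=2^{l-1}$ and $h=C/256$. Then $h\|g\|_2\le1$, $3h\le C$ and $hM\gtrsim2^sC\ge\lambda$.

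If $z>8$, put $j=\lceil\log_2(1/C)\rceil$ and take
$$r=\lfloor z/4\rfloor,\qquad k=s-r,\qquad g_l=\min\{2^{l-1},2^j\},\qquad h=\frac{2^{-j}}{3\sqrt z}.$$
Each weight is at most one plus the sum of the preceding weights, so $g$ is complete. Since $z/2\le k-j\le z$, we have $M\ge2^jz/2$ and $\|g\|_2^2\le2z\,4^j$. Thus $h\|g\|_2\le1$, $3h\le C$ and $r(hM)^2\gtrsim z^2\gtrsim\lambda^2$. ∎

*Proof of Theorem 3, upper bound:* Algorithm 2 is non-interactive, and it is $\epsilon$-LDP by Lemma 1.

Let $\theta^0$ be the average of the reports in Step 1. It is unbiased, since $|y|\le2\sqrt s$. By (3) with $q=6$, Markov's inequality and a union bound,
$$\Pr\Big(\|\theta^0-\theta\|_\infty>\frac C{2s}\Big)\lesssim p\Big(\frac{s^3p}{C^2n\epsilon^2}\Big)^3\le\frac{C^2p}{n\epsilon^2}.$$
The squared error never exceeds $4$, and $C\le\lambda$, so this event contributes no more than the claimed rate. Condition on a value of $\theta^0$ outside it. Then $\mathrm{supp}(\tilde\theta)\subseteq\mathrm{supp}(\theta)$, $\|\tilde\theta-\theta\|_1\le C$ and $\|\tilde\theta\|_2\le2$. In particular, the segment between $\langle\tilde\theta,x\rangle$ and $y$ lies in $Y$.

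The Lebesgue measure of $Y$ satisfies $|Y|\le4C2^k$. We claim that also $|Y|\le18\kappa$. If $\lambda\le1$, this follows from $2^sC\le2\lambda$. If $\lambda>1$, at most $2^{s+1}e^{-\lambda}\le2/C$ sign patterns on the support of $\tilde\theta$ have $|\langle\tilde\theta,x\rangle|>\sqrt{8\lambda}$. Hence $|Y|\le2\sqrt{8\lambda}+4C+8\le18\sqrt\lambda$, proving the claim. It follows that $|Y|\le W_i/2$ and $\pi_*\ge1/2$.

For good $U$, reduction modulo $W_i$ has no jump on $Y+U$. Therefore
$$\big((y+U)\bmod W_i\big)-\big((\langle\tilde\theta,x\rangle+U)\bmod W_i\big)=y-\langle\tilde\theta,x\rangle.$$
Since $U$ is independent of the record, (2) has mean $\theta-\tilde\theta$. Its coordinates have magnitude $\lesssim W_i\sqrt p/\epsilon$.

Use the variance bound on the support of $\tilde\theta$. On the other coordinates, where $\theta$ is $(s-k)$-sparse, use Lemma 2; there is no error on them if $k=s$. As $i\le k\le\log p$, the conditional risk is at most a constant times
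$$\frac{W_i^2p}{n_i\epsilon^2}\big(k+(s-k)\log p\big)\lesssim\frac{p\log p}{n\epsilon^2}\,W_i^2\,2^{k_0-i}(s-i+1).$$
We have $2^{k_0}C\le\min\{1,2^sC\}\le2\kappa$, so $W_i\lesssim2^{i-k_0}\kappa$ for all $i\le k_0$. Consequently,
$$W_i^2\,2^{k_0-i}(s-i+1)\lesssim\kappa^2(s-k_0+1).$$
If $k_0=s$, the right side is at most $\lambda^2$. Otherwise $2^sC\ge2^{s-k_0-1}$, so $s-k_0+1\lesssim\lambda$, while $\kappa^2\le\lambda$. In both cases it is $\lesssim\lambda^2$. ∎

*Proof of Theorem 4:* If $N<4$, then $C\ge1$ by (11), and we return $0$. Otherwise, run Algorithm 1 on half of the users with noise parameter $C'=\max\{C,1\}$. By Theorem 2, its output $\theta^1$ satisfies
$$\mathbb E\|\theta^1-\theta\|_2^4\lesssim(C'^2+K)^2/N^2.$$
The other users send $\mathcal S_{2C}(x,[y-\langle\theta^1,x\rangle]_{2C})$. The server adds their average to $\theta^1$ and applies $\mathrm{Trunc}(\cdot,s)$.

Given $\theta^1$, Bessel's inequality bounds the squared bias before truncation by
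$$\mathbb E_x\big(|\langle\theta-\theta^1,x\rangle|-C\big)_+^2\le3\|\theta-\theta^1\|_2^4/C^2.$$
By Lemma 2 and (3), the risk is at most a constant times
$$\frac{C^2}N+\frac{(C'^2+K)^2}{C^2N^2}.$$
The second term is $\lesssim C^2/N$. For $C\ge1$, this follows from $K^2\lesssim N$. Under the hypotheses of Theorem 3, it follows from $K\le s$ and (11). ∎
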